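# A Short Proof of the Iteration Bound of a Full-Newton Step Interior-Point Algorithm for $P_*(\kappa)$-Linear Complementarity Problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** Wang and Zhang studied the full-Newton step interior-point algorithm generated by $\phi(t)=t^{5/2}$ for the $P_*(\kappa)$-linear complementarity problem. For a strictly feasible starting point near the central path, with barrier parameter $\mu_0=1/2$, they obtained the iteration bound $O\big(\sqrt n(1+4\kappa)\log\frac n\varepsilon\big)$. We give a short, self-contained proof of this theorem, for the same algorithm, neighborhood and parameters. A single estimate of the centering residual, taken after the barrier update, yields strict feasibility, invariance of the neighborhood and the bound on the duality gap.

**Key words:** $P_*(\kappa)$-linear complementarity problem; interior-point method; full-Newton step; algebraic equivalent transformation; iteration bound

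## 0 Introduction

Given $M\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$, the linear complementarity problem (LCP) asks for $x,s\in\mathbb R^n$ with

$$s=Mx+q,\qquad xs=0,\qquad x\ge0,\quad s\ge 0. \tag{P}$$

Throughout, $M$ is a $P_*(\kappa)$ matrix for some $\kappa\ge0$. With $K:=1+4\kappa$, this means that

$$K\sum_{i:\,z_i(Mz)_i\ge0}z_i(Mz)_i+\sum_{i:\,z_i(Mz)_i<0}z_i(Mz)_i\ \ge\ 0\qquad\text{for all }z\in\mathbb R^n. \tag{1}$$

The case $\kappa=0$ is the monotone LCP.

Kojima, Mizuno and Yoshise [1] gave a polynomial interior-point method (IPM) for the monotone LCP. Kojima et al. [2] introduced the class $P_*(\kappa)$ and extended path following to it. Darvay [3] obtained further search directions by applying a function $\phi$ to the centering equation before linearizing it, a technique called algebraic equivalent transformation (AET). Illés, Rigó and Török [4] analysed feasible IPMs for a whole class of such functions, and Lee and Yun [5] treated infeasible IPMs for that class.

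Grimes and Achache [6] used $\phi(t)=t^{5/2}$ for the monotone LCP. Wang and Zhang [7] carried this algorithm over to the $P_*(\kappa)$-LCP. Their main theorem [7, Theorem 2] assumes $n\ge2$, a strictly feasible start with $\mu_0=1/2$ and proximity at most $\tau=1/(4K)$, and the update parameter $\theta=1/(36\sqrt{2n}\,K)$. It bounds the number of iterations by $O\big(\sqrt nK\log\frac n\varepsilon\big)$.

More recently, Ma, Végh and Vladu [8] analysed a different Newton step. They gave a short proof of a bound of the same order, using an operator-norm characterization of the least admissible $\kappa$. By a deeper argument they also improved the dependence on $\kappa$, at the cost of a higher power of $n$.

In this paper we give a simpler proof of the theorem of Wang and Zhang. Their proof measures the proximity after the Newton step, and then studies how this nonlinear quantity changes when $\mu$ is reduced. Feasibility and the duality gap receive separate estimates. We reduce $\mu$ directly in the residual $xs/\mu-e$, on which the update acts affinely. The resulting inequality, (7) below, controls feasibility, proximity and the gap together. The proof invokes no result from the interior-point literature. Its individual devices have precedents, which are credited in Section 4.

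Section 1 fixes the setting, and Section 2 recalls the search direction and the algorithm. Section 3 contains the whole proof. Section 4 compares it with earlier ones, and Section 5 concludes.

**Notations:** Products, quotients, powers and inequalities of vectors are componentwise, and $e=(1,\dots,1)^T$. We write $\|\cdot\|$ for the 2-norm and $\|\cdot\|_1$ for the 1-norm, so that $\|z\|\le\|z\|_1$.

## 1 Preliminaries and Problem Statement

A pair $(x,s)$ is *strictly feasible* if $s=Mx+q$, $x>0$ and $s>0$. Its *duality gap* is $x^Ts$. The *central path* consists of the strictly feasible pairs with $xs=\mu e$ for some $\mu>0$, and on it the gap equals $n\mu$.

We are given a strictly feasible pair near the central path and an accuracy $\varepsilon>0$. The task is to bring $n\mu$ and the gap below $\varepsilon$ while preserving strict feasibility.

## 2 The Search Direction for $P_*(\kappa)$-LCP

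The definitions in this section are those of Ref. [7]. For a strictly feasible pair $(x,s)$ and $\mu>0$, put $v=\sqrt{xs/\mu}$. Linearizing $s=Mx+q$ and $(xs/\mu)^{5/2}=e$ gives

$$\Delta s=M\Delta x,\qquad s\Delta x+x\Delta s=\frac{2\mu}{5}\,(v^{-3}-v^2). \tag{2}$$

For a fixed $\theta\in(0,1)$, one iteration replaces $(x,s,\mu)$ by

$$x^+=x+\Delta x,\qquad s^+=s+\Delta s,\qquad \mu^+=(1-\theta)\mu. \tag{3}$$

The proximity measure and the neighborhood are

$$\delta(x,s;\mu)=\|v^{-4}-v\|,\qquad N(\tau,\mu)=\{(x,s)\text{ strictly feasible}:\ \delta(x,s;\mu)\le\tau\}.$$

> **Algorithm 1** (Wang and Zhang [7])
>
> **Input:** $\varepsilon>0$; $\tau,\theta\in(0,1)$; a pair $(x^0,s^0)\in N(\tau,\mu_0)$, where $\mu_0=(x^0)^Ts^0/n$.
>
> Set $(x,s,\mu):=(x^0,s^0,\mu_0)$.
>
> **While** $n\mu\ge\varepsilon$: solve (2) and set $(x,s,\mu):=(x^+,s^+,\mu^+)$.

## 3 Analysis of the Algorithm

We allow any $n\ge1$ and assume

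$$\tau=\frac1{4K},\qquad 0<\theta\le\frac1{50K\sqrt n}. \tag{4}$$

Since $36\sqrt2>50$, this includes the parameters of Ref. [7].

### 3.1 Feasibility Analysis

**Lemma 1** Let $(x,s)$ be strictly feasible, $\mu>0$ and $\delta=\delta(x,s;\mu)$. Then (2) has a unique solution, and

$$\Big\|\frac{x^+s^+}{\mu}-e\Big\|\le\frac{17}{25}K\delta^2. \tag{5}$$

**Proof** If $sz+x(Mz)=0$, then $z_i(Mz)_i=-s_iz_i^2/x_i\le0$ for all $i$, and (1) forces $z=0$. So the square system (2) is nonsingular.

Put $a=v^{-4}-v$, so that $\|a\|=\delta$. Expanding $x^+s^+$ with (2) gives

$$\frac{x^+s^+}{\mu}-e=b+c,\qquad b=\frac{3v^2+2v^{-3}-5e}{5},\qquad c=\frac{\Delta x\Delta s}{\mu}. \tag{6}$$

The arithmetic-geometric mean (AM-GM) inequality, for five and for eight numbers, gives

$$5b_i=3v_i^2+2v_i^{-3}-5\ge0,\qquad 3a_i^2-5b_i=3v_i^{-8}+5-8v_i^{-3}\ge0.$$

Hence $\|b\|_1\le\frac35\delta^2$. Next, by (2),

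$$4\mu^2v_i^2c_i=4(s_i\Delta x_i)(x_i\Delta s_i)\le(s_i\Delta x_i+x_i\Delta s_i)^2=\frac{4}{25}\mu^2v_i^2a_i^2 .$$

So the positive entries of $c$ sum to at most $\delta^2/25$. By (1) with $z=\Delta x$, the absolute values of its negative entries sum to at most $K\delta^2/25$. Therefore $\|b+c\|\le\|b\|_1+\|c\|_1\le(16+K)\delta^2/25$, and (5) follows from $K\ge1$. ∎

**Lemma 2** Assume (4), let $(x,s)\in N(\tau,\mu)$, and put $w=x^+s^+/\mu^+$. Then

$$\|w-e\|\le\frac1{15K}, \tag{7}$$

and $(x^+,s^+)$ is strictly feasible.

**Proof** We have $(1-\theta)(w-e)=(x^+s^+/\mu-e)+\theta e$. By (4) and (5),

$$(1-\theta)\|w-e\|\le\frac{17}{25}K\tau^2+\theta\sqrt n\le\frac{17}{400K}+\frac1{50K}=\frac1{16K}.$$

Since $1-\theta\ge15/16$, this proves (7).

In particular $w>0$, so $x_i^+$ and $s_i^+$ are nonzero and have the same sign. That sign is positive, because $x,s>0$ and, by (2),

$$sx^++xs^+=2xs+s\Delta x+x\Delta s=\frac{2\mu}{5}(4v^2+v^{-3})>0 .$$

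Finally, $\Delta s=M\Delta x$ gives $s^+=Mx^++q$. ∎

### 3.2 Convergence Analysis

**Theorem 1** Assume (4) and let $(x,s)\in N(\tau,\mu)$. Then $(x^+,s^+)\in N(\tau,\mu^+)$ and $(x^+)^Ts^+\le\frac{16}{15}n\mu^+$.

**Proof** By Lemma 2, the new pair is strictly feasible and $\frac{14}{15}\le w_i\le\frac{16}{15}$ for all $i$. Summing the upper bounds gives the estimate of the gap.

The function $g(t)=t^{-2}-t^{1/2}$ vanishes at $t=1$, and for $t\ge\frac{14}{15}$,

$$|g'(t)|=2t^{-3}+\tfrac12t^{-1/2}<2.46+0.52<3 .$$

The mean value theorem and (7) now give

$$\delta(x^+,s^+;\mu^+)=\|g(w)\|\le3\|w-e\|\le\frac1{5K}<\tau. \qquad ∎$$

### 3.3 Complexity Analysis

Let $(x^k,s^k,\mu_k)$ be the result of $k$ applications of (2) and (3). We may suppose that $\varepsilon<2n\mu_0$. Otherwise the initial gap $n\mu_0$ is already below $\varepsilon$, and Algorithm 1 performs no iteration.

**Theorem 2** Let $M$ be a $P_*(\kappa)$ matrix and assume (4). Let $(x^0,s^0)\in N(\tau,\mu_0)$ with $\mu_0=(x^0)^Ts^0/n$, and let $0<\varepsilon<2n\mu_0$. Then every $(x^k,s^k)$ is well defined and lies in $N(\tau,\mu_k)$. Moreover,

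$$n\mu_k<\varepsilon\quad\text{and}\quad(x^k)^Ts^k<\varepsilon\qquad\text{for all } k\ge k^*:=\Big\lceil\frac1\theta\log\frac{2n\mu_0}{\varepsilon}\Big\rceil .$$

In particular, Algorithm 1 stops after at most $k^*$ iterations. For $\theta=1/\big(36\sqrt{2n}\,(1+4\kappa)\big)$ and $\mu_0=1/2$,

$$k^*=\Big\lceil36\sqrt{2n}\,(1+4\kappa)\log\frac n\varepsilon\Big\rceil,$$

which is the iteration bound $O\big(\sqrt n(1+4\kappa)\log\frac n\varepsilon\big)$.

**Proof** By Lemma 1, Theorem 1 and induction, every $(x^k,s^k)$ is well defined, lies in $N(\tau,\mu_k)$ and has gap at most $\frac{16}{15}n\mu_k$. For $k\ge k^*$,

$$n\mu_k=n\mu_0(1-\theta)^k\le n\mu_0\exp(-k\theta)\le\frac\varepsilon2,$$

and both inequalities follow. ∎

**Remark 1** Ref. [7] measures accuracy by $n\mu$ in its algorithm and by $x^Ts$ in its Lemma 6. Theorem 2 covers both, with the iteration count of that lemma.

The two criteria differ slightly. When Algorithm 1 stops, the gap is below $\frac{16}{15}\varepsilon$, but it may exceed $\varepsilon$. For example, start on the central path with $(1-\theta)n\mu_0<\varepsilon<n\mu_0$. The algorithm then takes one step, which is zero, and stops with gap $n\mu_0$. If the output must have gap at most $\varepsilon$, one uses the loop condition $x^Ts>\varepsilon$, for which Theorem 2 gives the same bound $k^*$.

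## 4 Comparison with Earlier Proofs

The iterates are those of Ref. [7], where numerical results can be found. Table 1 shows what becomes of each step of the proof given there.

**Table 1 The two proofs of the iteration bound**

| Step | Wang and Zhang [7] | This paper |
|---|---|---|
| Product $\Delta x\Delta s$ | Scaled system and four estimates, three of them quoted (Lemma 1) | One estimate, derived from (1) |
| Term $b$ in (6) | Minimization of a scalar function and a bound quoted from Ref. [6] | Two AM-GM inequalities |
| Strict feasibility | Estimate for all step lengths in $[0,1]$, then continuity (Lemma 2) | (7) and a sign check |
| Lower bound on $x^+s^+$ | Separate estimate (Lemma 3) | Contained in (7) |
| Duality gap | Separate expansion (Lemma 5) | Contained in (7) |
| Update of $\mu$ | Perturbation of $v^{-4}-v$, using a quartic in $\theta$ and the gap bound (Theorem 1) | The term $\theta e$ in the residual |
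| Proximity | Estimated before and after the update (Lemma 4, Theorem 1) | Estimated once, from (7) |

The auxiliary lemmas of Ref. [7] also describe the Newton step in the larger region $\delta<5/\sqrt K$. The main theorem does not need that information, and we do not reprove it.

Another route to a bound of the same order is the general theory of Ref. [4], as restated in [5, Definition 2.2 and Lemma 4.11]. Checking its hypotheses for $\phi(t)=t^{5/2}$ already requires scalar estimates like ours for $b$ and $g$. The general analysis, including a contraction lemma for the proximity at fixed $\mu$, comes on top of this, and it has its own choice of $\theta$ and $\tau$. The short analysis in [8, Section 4.2] concerns a different step, so it does not apply to Algorithm 1 as it stands.

The following ingredients of Section 3 come from earlier work.

- The norm of the residual $xs/\mu-e$ is the classical measure of centrality [1].
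- Bounding the positive entries of $c$ by a square, and the negative ones by (1), is the standard argument going back to Ref. [2]. The resulting 1-norm bound is among those quoted in [7, Lemma 1].
- The decomposition (6) and the inequalities $0\le b\le\frac35a^2$ appear in Refs. [6, 7]. We have reproved the inequalities by AM-GM.
- The sign check in Lemma 2 is used for linear programming by Mehlhorn and Saxena [9, Claim 5]. They also present an unscaled 1-norm argument due to Karrenbauer.
- Bounding the proximity by a multiple of the residual occurs in Refs. [4, 7]. Lee and Yun combine such a bound with the affine update identity in their infeasible method [5, Lemmas 4.2 and 4.10].

Our contribution is to arrange these elementary facts so that the whole theorem, with its original constants, follows from (7).

## 5 Conclusion

We have proved the iteration bound of Wang and Zhang, for a strictly feasible start in their neighborhood, from the definition of a $P_*(\kappa)$ matrix, the AM-GM inequality and one derivative estimate. Once the barrier parameter is updated in the residual, feasibility, proximity and the duality gap no longer need separate analyses. It would be interesting to know whether the same order of argument shortens the proofs for infeasible and predictor-corrector AET methods.
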